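# A randomized parametric simplex method with a polynomial pivot bound for second-order cone and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve linear problems over a symmetric cone of dimension $m$ and rank $r$ by moving the cost and the right-hand side along an adaptively chosen random polygonal line, and following the exact optimal solution. Start from a well centered strictly feasible pair with duality gap $\varepsilon_0$, and let $L=\log(2+\varepsilon_0/\varepsilon)$. The gap $\varepsilon$ is then reached after an expected number $O(m^2r^{5/2}L)$ of changes of the optimal partition. The expected number of runs of Newton's method is $O(m^3r^{7/2}L)$; each run converges quadratically from its first iterate and is counted as exact. No nondegeneracy or strict complementarity is assumed, and no condition number appears. Between pivots the solution is strongly regular, and the limit points have maximal complementarity. If a bound on some primal-dual solution is known, the starting pair is not needed, at the price of a small residual. The bound on changes of partition extends to maximal monotone complementarity problems, without smoothness.

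**Key words.** Second-order cone programming, semidefinite programming, optimal partition, strong regularity, simplex method.

## 1 Introduction

Let $K=K_1\times\dots\times K_J$ be a product of half-lines, second-order cones and semidefinite cones, or more generally of symmetric cones, in a Euclidean space $V$. We study the dual pair

$$\operatorname*{Min}_{x\in\mathbb R^n}\ c\cdot x;\quad Ax-b\in K,\tag{P}$$

$$\operatorname*{Max}_{y\in K}\ b\cdot y;\quad A^\top y=c.\tag{D}$$

We write $m$ for the dimension of $V$ and $r$ for the rank of $K$. A half-line contributes 1 to the rank, a second-order cone 2, and a matrix block its order. We assume $r\ge2$. The notation $s\succeq s'$ means $s-s'\in K$. With $s=Ax-b$, the duality gap of a feasible pair is $s\cdot y$. The letter $C$ stands for absolute constants.

For second-order cones, Bonnans and Ramírez [5] introduced the optimal partition $(B,N,R,T)$ of the blocks. A block belongs to $B$ if some optimal slack is interior, and to $N$ if some multiplier is interior. It belongs to $R$ if strict complementarity holds with both on the boundary, and to $T$ otherwise. They also characterized strong regularity [23], the property that allows a solution to be followed under small perturbations. These are the local ingredients of a parametric simplex method. Such a method deforms $(b,c)$, follows the solution along a smooth arc while the partition is constant, and pivots when it changes. For matrix blocks, the ranks of slack and multiplier take the place of the partition. We address the corresponding global question: can a conic problem be solved in this way with polynomially many pivots?

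In linear programming the method goes back to Dantzig [9], and a straight deformation may need exponentially many pivots [19]. Smoothed analysis [25, 4] gives bounds that are polynomial in the inverse of a noise level. Bach, Black, Huiberts and Kafer [3] leave $A$ unperturbed and obtain bounds polynomial in an inverse tolerance and in the width of the feasible set. Kelner and Spielman [13] combine random right-hand sides with rescaling and obtain a polynomial algorithm. All these results count edges of polygons.

For nonpolyhedral cones, simplex-type methods were proposed by Pataki [21] and Muramatsu [18]; see also [2]. Mohammad-Nezhad and Terlaky [17] proved that a parametric second-order cone problem has finitely many transition points. We know of no published polynomial bound in this setting. Polynomial methods of other kinds use a barrier [20], a smoothing of the complementarity condition [8], or projections and rescaling [7, 22].

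Our main result, Theorem 15, answers the question positively, in expectation, for problems with a well centered strictly feasible pair. Corollary 16 treats any problem that has a primal-dual solution, allowing a small residual. After an initialization, the method follows the exact solution of

$$\operatorname*{Min}_x\ (c-A^\top k)\cdot x;\quad Ax-b-l\in K\tag{$\mathrm P_{l,k}$}$$

while $(l,k)$ runs along a polygonal line. The vertices of this line are random points near centers that are computed, block by block and in closed form, from solutions already met. The number of pivots is logarithmic in the accuracy, as is the number of Newton runs needed to follow the curved arcs.

The proof has two parts. First we bound the number of pivots on one randomly translated segment, by a quantity that depends on the problem only through the size of its solutions. Then we choose the segments so that this size remains $O(r)$ after a rescaling, while the noise keeps a constant size.

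Section 2 sets up an abstract framework. Section 3 counts the pivots on one segment, and Section 4 the Newton runs. Section 5 describes the method and proves the main result.

## 2 Perturbed problems in an abstract framework

### 2.1 Symmetric cones

The following facts can be found in [11]. The space $V$ is a Euclidean Jordan algebra with unit $e$, and $K$ is its cone of squares. We use the inner product $s\cdot y=\operatorname{tr}(s\circ y)$.

Every $z\in V$ can be written $z=\sum_{i=1}^r\lambda_ic_i$, where $(c_i)$ is a Jordan frame, in particular an orthonormal family. The ordered eigenvalues are 1-Lipschitz functions of $z$. We call $z$ *singular* if one of them vanishes. The elements $z_+$, $z_-$ and $|z|=z_++z_-$ are defined through the eigenvalues. The map $z\mapsto(z_+,z_-)$ is a bijection from $V$ onto the set of orthogonal pairs in $K\times K$, and $z\mapsto|z|$ is nonexpansive.

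A frame determines an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$. We set $d_{ij}=\dim V_{ij}$. At a nonsingular $z$ the map $|\cdot|$ is analytic, and by [15] its derivative $D(z)$ acts on $V_{ij}$ as multiplication by

$$\frac{\lambda_i+\lambda_j}{|\lambda_i|+|\lambda_j|}.\tag{1}$$

For a fixed frame $(c_i)$ and a suitable Haar measure on a compact group $G$ of automorphisms, every measurable $f\ge0$ satisfies

$$\int_Vf(z)\,dz=\int_G\int_{\mathbb R^r}f\Big(\sum_i\lambda_i\,gc_i\Big)\prod_{i<j}|\lambda_i-\lambda_j|^{d_{ij}}\,d\lambda\,dg.\tag{2}$$

This is [11, Theorem VI.2.3], applied to each simple factor.

We denote by $a_1\le\dots\le a_r$ the absolute values of the eigenvalues of $z$. Their increments are $\delta_1=a_1$ and $\delta_i=a_i-a_{i-1}$.

Let $P$ be the quadratic representation. For $w=\sum w_ic_i\in\operatorname{int}K$, the map $P(w)$ is an automorphism of $K$, equal to $w_iw_j$ on $V_{ij}$. Given $s,y\in\operatorname{int}K$, there is a unique $w\in\operatorname{int}K$ with $P(w)y=s$ [20]. We call it the *scaling point* of $(s,y)$, and we call

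$$v=P(w^{-1/2})s=P(w^{1/2})y$$

the *scaled point*. Note that $\|v\|^2=s\cdot y$.

**Lemma 1.** *Suppose that $s,y\succeq\lambda e$ with $\lambda\ge1$, and set $d=(s-y)/2$. Then*

$$v\succeq\lambda e,\qquad\|\log w\|\le\|d\|,\qquad\|v-e\|^2\le(s-e)\cdot(y-e)+\|d\|^2.$$

*Proof.* We have $v\succeq\lambda w^{-1}$ and $v\succeq\lambda w$, hence $v\succeq\lambda(w+w^{-1})/2\succeq\lambda e$.

In a frame of $w$, put $s_i=c_i\cdot s\ge1$ and $y_i=c_i\cdot y\ge1$. Then $s_i=w_i^2y_i$, so $|\log w_i|\le|s_i-y_i|/2$. This gives the second claim. Also $c_i\cdot v=\sqrt{s_iy_i}$, and therefore

$$\|v-e\|^2-(s-e)\cdot(y-e)=\operatorname{tr}(s+y-2v)=\sum_i(\sqrt{s_i}-\sqrt{y_i})^2\le\|d\|^2.\qquad\blacksquare$$

### 2.2 Monotone complementarity problems

Let $\mathcal M\subset V\times V$ be maximal monotone. Thus $(s-s')\cdot(y-y')\ge0$ for any two of its elements, and no larger set has this property. We consider the problem

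$$(s,y)\in\mathcal M,\quad s\in K,\quad y\in K,\quad s\cdot y=0.\tag{CP}$$

When $c$ is in the range of $A^\top$, the optimality system of (P) and (D) is the case of the affine set

$$\mathcal M=\{(Ax-b,y):\ x\in\mathbb R^n,\ A^\top y=c\}.$$

Convex quadratic costs also lead to affine sets. For a nonlinear problem $\operatorname{Min}\{f(x);\,g(x)\in K\}$ with $f$ convex and $g$ concave with respect to $K$, one can take the graph of $\partial\varphi$, where $\varphi(s)=\inf\{f(x):g(x)\succeq s\}$, provided $\varphi$ is proper and lower semicontinuous.

The perturbed problem with *apex* $(l,k)\in V\times V$ is

$$(s,y)\in\mathcal M,\quad s\succeq l,\quad y\succeq k,\quad(s-l)\cdot(y-k)=0.\tag{$\mathrm{CP}_{l,k}$}$$

In the linear case this is the optimality system of $(\mathrm P_{l,k})$, with multiplier $y-k$.

By Minty's theorem [16], the maximal monotone sets are exactly the sets $\{(s,y):s-y=Q(s+y)\}$ with $Q:V\to V$ nonexpansive. Put $s=l+z_+$, $y=k+z_-$, $\alpha=l+k$ and $\beta=l-k$. Then $(\mathrm{CP}_{l,k})$ becomes

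$$z=Q(\alpha+|z|)-\beta.\tag{3}$$

The solutions of (3) are the fixed points of a nonexpansive map, so they form a closed convex set. A solution is strictly complementary if and only if $z$ is nonsingular. In that case a second-order cone block is in $B$, $R$ or $N$ according as its component of $z$ has two, one or no positive eigenvalues.

## 3 Changes of the optimal partition along a path

We now let $Q$ depend on a parameter $t\in[0,\ell]$. Fix $\ell\ge1$, $\rho\ge1$ and $\sigma\in(0,1]$. In this section and the next, $(\alpha,\beta)$ is uniformly distributed in the ball $B_\sigma$ of $V\times V$ with center 0 and radius $\sigma$. We make two assumptions.

**(H1)** The map $Q(\xi,t)$ is locally Lipschitz and is nonexpansive in $\xi$. It is 1-Lipschitz in $t$ when $\|\xi\|\le\rho+\sigma$.

**(H2)** For all $(\alpha,\beta)\in B_\sigma$ and $t\in[0,\ell]$, the equation

$$F(z,t):=Q(\alpha+|z|,t)-z-\beta=0$$

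has a solution, and all its solutions satisfy $\|z\|\le\rho$.

**Definition 2.** The *path* is the set $\Gamma=F^{-1}(0)\subset V\times[0,\ell]$. A *pivot* is a point $(z,t)\in\Gamma$ with $z$ singular.

The set $\Gamma$ is compact, and its sections at fixed $t$ are nonempty and convex. Hence $\Gamma$ is connected, and so is its part above any closed interval. If that part contains no pivot, the number of positive eigenvalues in each block is constant on it. Thus $T$ is empty and the partition is constant between pivots, and it suffices to count the pivots.

Set $\Lambda=4m/\sigma$ and $\eta=1/(\Lambda\rho)$. The density of $(\alpha,\beta)$ is bounded by

$$\psi(\alpha,\beta)=\operatorname{vol}(B_\sigma)^{-1}\exp\big(-\Lambda(\|(\alpha,\beta)\|-\sigma)_+\big).$$

The function $\log\psi$ is $\Lambda$-Lipschitz, and

$$\int\psi=1+\frac{2m}\sigma\int_0^\infty(1+x/\sigma)^{2m-1}\exp(-\Lambda x)\,dx\le2.$$

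For each $t$, the derivative $U=D_\xi Q(\xi,t)$ exists for almost all $\xi$, and $\|U\|\le1$. For such $\xi$ and nonsingular $z$, put

$$E=I-UD(z),\qquad\Delta=\det(E+\eta I).$$

Singular values are denoted by $\mu_1\ge\dots\ge\mu_m$. Part (i) of the next lemma bounds minors by the Jacobian of an injective map, an idea familiar from the theory of monotone functions [1]. Part (ii) will show that small eigenvalues are unlikely.

**Lemma 3.** *(i) For $j=1,2$ we have $\Delta\ge\eta^j\prod_{i\le m-j}\mu_i(E)$.*

*(ii) Fix $\xi$, $t$, the frame of $z$, the signs of the $\lambda_i$ and the order of the $|\lambda_i|$. Then $\Delta\prod_{i<j}|\lambda_i-\lambda_j|^{d_{ij}}$ is nondecreasing in each increment $\delta_i$.*

*Proof.* (i) Since $\|UD(z)\|\le1$, we have $\Delta>0$, and $E+E^\top$ is positive semidefinite. Therefore $(E+\eta I)^\top(E+\eta I)$ dominates $E^\top E+\eta^2I$. Taking determinants gives $\Delta^2\ge\prod_i(\mu_i(E)^2+\eta^2)$, which implies the claim.

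(ii) Take an orthonormal basis adapted to the spaces $V_{ij}$. By (1), $D(z)$ is diagonal in this basis. Its entries on $V_{ij}$ are $\pm1$ if $\lambda_i$ and $\lambda_j$ have the same sign. If $\lambda_i>0>\lambda_j$, they are the convex combination of $1$ and $-1$ with weights

$$\frac{|\lambda_i|}{|\lambda_i-\lambda_j|}\quad\text{and}\quad\frac{|\lambda_j|}{|\lambda_i-\lambda_j|}.$$

Each column of $(1+\eta)I-UD(z)$ is an affine function of one diagonal entry of $D(z)$. Expanding by columns shows that $\Delta$, multiplied by the factors $|\lambda_i-\lambda_j|^{d_{ij}}$ of the pairs with opposite signs, is a polynomial in the $|\lambda_i|$. Its coefficients are sums of terms $\det((1+\eta)I-U\Sigma)$, where $\Sigma$ is diagonal with entries $\pm1$. These terms are positive because $\|U\Sigma\|\le1$.

Finally, each $|\lambda_i|$ is a sum of increments. So is each remaining factor $|\lambda_i-\lambda_j|$, where the signs agree. $\blacksquare$

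For fixed $t$, define a measure on $V\times V$ by

$$d\pi_t=\psi\big(\xi-|z|,\ Q(\xi,t)-z\big)\,\Delta\,d\xi\,dz.$$

**Lemma 4.** *For all $\varepsilon_1,\varepsilon_2\in(0,\infty]$,*

$$\pi_t\{\|z\|\le\rho,\ \delta_1<\varepsilon_1,\ \delta_2<\varepsilon_2\}\le C\prod_{i=1}^2\min(1,\varepsilon_i\Lambda\sqrt r).$$

*Proof.* a) We first show that $\pi_t\{\|z\|\le2\rho\}\le C$. Substitute $\alpha=\xi-|z|$. For fixed $\alpha$, the map

$$\Phi(z)=Q(\alpha+|z|,t)-(1+\eta)z$$

is Lipschitz and injective. For almost all $(\alpha,z)$, the absolute value of its Jacobian is $\Delta$. If $\|z\|\le2\rho$, then $\Lambda\|\eta z\|\le2$, so $\psi(\alpha,\Phi(z)+\eta z)\le C\psi(\alpha,\Phi(z))$. The area formula [10] now bounds the mass by $C\int\psi$.

b) Let $h=1/(2\Lambda\sqrt r)$, and let $I$ be the set of $i\in\{1,2\}$ with $\varepsilon_i\le h/2$. Write the integral over $z$ by means of (2). Split it according to the signs and to the order of the $|\lambda_i|$, and use the increments as variables.

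Keep $\xi$ fixed. For each $i\in I$, replace $\delta_i\in(0,\varepsilon_i)$ by some $\delta_i'\in(h/2,h)$. This moves both $z$ and $|z|$ by at most $2h\sqrt r=1/\Lambda$. The new $z$ therefore has norm at most $2\rho$, and $\psi$ changes by a bounded factor. By Lemma 3(ii), the rest of the integrand does not decrease.

Average over the $\delta_i'$ and integrate over all the original variables. The measure to be estimated is at most

$$C\prod_{i\in I}(2\varepsilon_i/h)\ \pi_t\{\|z\|\le2\rho\}.$$

Since $\varepsilon_i\Lambda\sqrt r>1/4$ for $i\notin I$, part a) completes the proof. $\blacksquare$

Let $\mathcal H^1$ be the one-dimensional Hausdorff measure, and let $\mu=\mu_m(DF)$.

**Lemma 5.** *For every Borel function $f(z,t)\ge0$ and for $j=0,1$,*

$$\mathbb E\int_\Gamma f\,\mu^{-j}\,d\mathcal H^1\le3(\Lambda\rho)^{j+1}\int_0^\ell\int_{\|z\|\le\rho}f\,d\pi_t\,dt.$$

*Proof.* For almost all $(\alpha,z,t)$ we have $DF=[-E,\ \partial_tQ]$, evaluated at $\xi=\alpha+|z|$. When $\|\alpha\|\le\sigma$ and $\|z\|\le\rho$, (H1) gives $\|DF\|\le3$. By interlacing, $\mu_{i+1}(DF)\le\mu_i(E)$. Lemma 3(i) then yields

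$$\prod_{i\le m-j}\mu_i(DF)\le3\eta^{-j-1}\Delta.$$

For fixed $\alpha$, the paths are the level sets of the locally Lipschitz map $(z,t)\mapsto Q(\alpha+|z|,t)-z$, whose normal Jacobian is $\prod_{i\le m}\mu_i(DF)$. Apply the coarea formula [10] to the integral over $\beta$. By the same formula, the points where $DF$ does not exist or $\mu=0$ are $\mathcal H^1$-negligible on almost every path. It remains to bound the density by $\psi$, integrate over $\alpha$, and substitute $\xi=\alpha+|z|$. $\blacksquare$

**Theorem 6.** *Under (H1) and (H2), the expected number of pivots is at most $C\ell\rho\,m^2\sqrt r/\sigma^2$.*

*Proof.* Take $p$ distinct pivots. For small $\varepsilon$, the open balls of radius $\varepsilon$ around them are disjoint and lie in $\{a_1<\varepsilon\}$. Since $\Gamma$ is connected and is not a single point, it meets each of these balls in a set of length at least $\varepsilon$. The number of pivots is therefore at most

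$$\liminf_{i\to\infty}\ i\,\mathcal H^1(\Gamma\cap\{a_1<1/i\}).$$

By Fatou's lemma, Lemma 5 with $j=0$ and Lemma 4 with $\varepsilon_2=\infty$, the expectation of this quantity is at most $C\ell\,\Lambda\rho\,\Lambda\sqrt r$. $\blacksquare$

## 4 Strong regularity and Newton's method for affine problems

In this section we assume in addition:

**(H3)** $Q(\xi,t)=U(t)\xi+q(t)$, where $U$ and $q$ are affine in $t$ and $\|U'\|\le1$.

### 4.1 Structure of the path

**Proposition 7.** *If there is no pivot above $t$, then $F(\cdot,t)$ has a unique zero, and $D_zF$ is invertible there.*

*Proof.* Let $z$ be a zero, and suppose that $h=UD(z)h$ with $h\ne0$. Then $\|D(z)h\|=\|h\|$. By (1), $h=h'+h''$, where $h'$ and $h''$ lie in the spans of the faces of $K$ generated by $z_+$ and $z_-$. As long as $z_++\zeta h'$ and $z_--\zeta h''$ remain in these faces, we have

$$|z+\zeta h|=|z|+\zeta D(z)h,$$

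so $z+\zeta h$ is a zero. The zeros are bounded. Hence one of the two elements reaches the relative boundary of its face, which produces a pivot.

Thus $D_zF$ is invertible. The zero is then isolated, and it is unique by convexity. $\blacksquare$

The solution is therefore locally an analytic function of the apex. For problem (P) with $A$ injective, every variation of $(b,c)$ comes from a variation of $(l,k)$. The solution of $(\mathrm P_{l,k})$ is then strongly regular in the sense of [23]. Being unique, it is also an extreme point of the feasible set of $(\mathrm P_{l,k})$.

Order the eigenvalues decreasingly. For $0\le p\le r$, define

$$A_p(z)=\sum_{i\le p}\lambda_ic_i-\sum_{i>p}\lambda_ic_i.$$

This map is analytic where $\lambda_p>\lambda_{p+1}$, with the convention $\lambda_0=+\infty$, $\lambda_{r+1}=-\infty$. It equals $|z|$ where $\lambda_p\ge0\ge\lambda_{p+1}$. Let $F_p$ be the map obtained from $F$ by replacing $|z|$ with $A_p(z)$.

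**Lemma 8.** *Let $u=(z,t)$, with $t\in[0,\ell]$, $\lambda_p\ge0\ge\lambda_{p+1}$ and $a:=\min(1,a_2)>0$. Then $\|D^2F_p\|\le C/a$ on the ball $B(u,a/4)$.*

*Proof.* By (H3), it suffices to show that $\|DA_p\|\le3$ and $\|D^2A_p\|\le C/a$. For $p\in\{0,r\}$ the map $A_p$ is $\pm I$. Otherwise $\lambda_p\ge a$ or $\lambda_{p+1}\le-a$, and we set $\gamma=a/2$ or $\gamma=-a/2$ accordingly. Throughout the ball, $\gamma$ separates the first $p$ eigenvalues from the others and is at distance at least $a/4$ from all of them.

The eigenvalues of $DA_p$ are $\pm1$ and the numbers $(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)$ with $i\le p<j$. They are bounded by 3.

In the complexified algebra, let $X=(\omega e-z)^{-1}$. Then

$$A_p(z)+z=\frac1{\pi\mathrm i}\oint\omega X\,d\omega,$$

where the contour bounds a large half-disc in $\{\operatorname{Re}\omega>\gamma\}$. We have $DX[h]=P(X)h$, and $P(X)h=2X\circ(X\circ h)-X^2\circ h$. Multiplication by $X$ has norm at most $1/\operatorname{dist}(\omega,\operatorname{spec}z)$, and multiplication by any element $h$ has norm at most $2\|h\|$. Differentiating once more gives

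$$\|D^2X\|\le C\operatorname{dist}(\omega,\operatorname{spec}z)^{-3}.$$

The contribution of the half-circle to $D^2A_p$ tends to zero as its radius grows. That of the vertical line is at most $C\int_{\mathbb R}(a+|x|)^{-2}dx\le C/a$. $\blacksquare$

**Lemma 9.** *Almost surely, $\Gamma$ is a simple arc along which $t$ is nondecreasing. Its two ends are nonsingular and are its only points above $0$ and $\ell$. At each pivot exactly one eigenvalue vanishes. The pivots cut $\Gamma$ into finitely many closed arcs. Each of these is a regular level curve of some $F_p$, and meets the set of singular elements and the hyperplanes $t=0$, $t=\ell$ transversally.*

*Proof.* Fix $\alpha$. The elements with exactly one zero eigenvalue form a smooth hypersurface $W$ of $V$. The set $\{a_2=0\}$ is semialgebraic, of dimension at most $m-2$. Hence the sets $\{a_2=0\}\times[0,\ell]$ and $W\times\{0,\ell\}$ have negligible images under a Lipschitz map, and $\Gamma$ misses them for almost all $\beta$.

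By Sard's theorem, for almost all $\beta$, zero is a regular value of $F$ on each of the manifolds

$$\{a_1>0\}\times\mathbb R,\qquad\{a_1>0\}\times\{0,\ell\},\qquad W\times\mathbb R.$$

At a pivot, the zero sets of the two relevant maps $F_p$ are then smooth curves transversal to $W\times\mathbb R$. Each contributes one half-arc to $\Gamma$.

So $\Gamma$ is a compact connected one-dimensional manifold whose boundary consists of its points above $0$ and $\ell$. It is therefore an arc. The function $t$ is monotone on it because its level sets are connected. The number of pivots is finite by Theorem 6. $\blacksquare$

### 4.2 Following the path

We use the following standard form of Newton's theorem. Suppose that $G(u^*)=0$ and $\|u^*-u\|\le d$, and that

$$\|DG(u)^{-1}(DG(u')-DG(u''))\|\le\Omega\|u'-u''\|\ \text{ on }B(u,2d),\qquad\Omega d\le1/4.\tag{4}$$

Then the Newton iterates started at $u$ satisfy $\|u_i-u^*\|\le4^{1-2^i}d$. We call this a *Newton run*, and we regard it as returning $u^*$.

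Suppose that we stand at $u\in\Gamma$, and let $F_p$ define the arc ahead. Let $h$ be the unit tangent pointing forward. Put

$$a=\min(1,a_2),\qquad\mu=\mu_m(DF_p(u))\in(0,3],\qquad\kappa=\frac1{a\mu},\qquad\zeta_0=\frac{c_0}\kappa,$$

where $c_0$ is a small absolute constant. Then $B(u,4\zeta_0)\subset B(u,a/4)$. By Lemma 8, $a$ and $\mu$ vary at most by a factor 2 on the smaller ball. On that ball the system

$$F_p(u')=0,\qquad h\cdot(u'-u)=\zeta\tag{5}$$

satisfies the Lipschitz condition in (4) with $\Omega\le C\kappa$. By the implicit function theorem, (5) defines a curve $u(\zeta)$, $0\le\zeta\le\zeta_0$, with $\|\dot u\|\le2$ and $\|\ddot u\|\le C\kappa$. Each point of this curve is obtained from $u$ by a Newton run.

To decide how far the curve remains in $\Gamma$, we monitor at most two functions $\phi$. The first is $\ell-t$. The second, used only if $a_1\le a/4$, is whichever of $\lambda_p$ and $-\lambda_{p+1}$ equals $a_1$ at $u$. No other eigenvalue can vanish on the curve.

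On the ball, the monitored eigenvalue is at distance at least $a/4$ from the others. Its gradient is the corresponding unit vector of the frame, and its Hessian is bounded by $C/a$. So, as functions of $\zeta$, both monitored functions satisfy

$$|\dot\phi(0)|\le1,\qquad|\ddot\phi|\le C_1\kappa,$$

with $C_1$ absolute. Let $C_2$ be an absolute constant, large compared with $C_1$ and $1/c_0$. Each monitored function proposes a step $\zeta_\phi$ by the following ratio test.

**Case 1:** $\dot\phi(0)<0$ and $\dot\phi(0)^2\ge C_2\kappa\,\phi(0)$. Then $\dot\phi\le\dot\phi(0)/2$ on the interval $[0,2\phi(0)/|\dot\phi(0)|]$, which is contained in $[0,\zeta_0]$. So $\phi$ has a first zero $\zeta_\phi$ in this interval.

The solution $u'$ of the linear system $DF_p(u)u'=f_1$, $D\phi(u)u'=f_2$ has norm at most $(2\|f_1\|/\mu+|f_2|)/|\dot\phi(0)|$. Hence the system $F_p=0$, $\phi=0$ satisfies (4), with $\Omega\le C\kappa/|\dot\phi(0)|$ and $d=2\zeta_\phi$. One Newton run gives $u(\zeta_\phi)$.

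**Case 2:** otherwise. Let $\zeta_\phi$ be the positive root of

$$\phi(0)+\dot\phi(0)\zeta=C_1\kappa\zeta^2.$$

It exists because either $\phi(0)>0$, or we are leaving a pivot and $\dot\phi(0)>0$. We claim that

$$0<\phi(\zeta)\le C\kappa\zeta_\phi^2\qquad\text{for }0<\zeta\le\min(\zeta_0,\zeta_\phi).\tag{6}$$

Taylor's formula gives the lower bound, and also the upper bound when $\dot\phi(0)\ge0$. When $\dot\phi(0)<0$, we have

$$\phi(0)\le\sqrt{C_2\kappa\phi(0)}\,\zeta_\phi+C_1\kappa\zeta_\phi^2,$$

so $\phi(0)\le(C_2+2C_1)\kappa\zeta_\phi^2$, and the upper bound follows again.

A *step* moves to $u(\zeta)$, where $\zeta$ is the least of $\zeta_0$ and the proposed values. It takes at most three Newton runs and stays in $\Gamma$. If it ends at a pivot, we change $p$ by one and orient the new tangent so that the new monitored eigenvalue function increases.

We count steps by an integral of condition numbers, as Shub [24] does for polynomial systems.

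**Theorem 10.** *Under (H1)–(H3), this rule almost surely follows $\Gamma$ from one end to the other. The expected number of Newton runs is at most $C\ell\rho^2m^3\sqrt r/\sigma^3$.*

*Proof.* A step determined by Case 1 ends at a pivot or at $t=\ell$. These steps are counted by Theorem 6.

Along any step, $\kappa$ remains at least a quarter of its initial value, and the length traversed is at least $\zeta$. By the definition of $\zeta_0$ and by (6), every other step therefore contributes at least $1/C$ to

$$\int_\Gamma\Big(\kappa+\sqrt{\kappa/a_1}+\sqrt{\kappa/(\ell-t)}\Big)\,d\mathcal H^1.\tag{7}$$

Let $\bar\delta_i=\min(1,\delta_i)$. Since $a\ge\max(\bar\delta_1,\bar\delta_2)$, $a_1\ge\bar\delta_1$ and $\mu\le3$, the integrand is at most

$$C\mu^{-1}(\bar\delta_1\bar\delta_2)^{-1/2}\big(1+(\ell-t)^{-1/2}\big).$$

Write $\bar\delta_i^{-1/2}=1+\int_1^\infty\mathbf 1\{\delta_i<x^{-2}\}\,dx$. Lemma 4 gives

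$$\int_{\|z\|\le\rho}(\bar\delta_1\bar\delta_2)^{-1/2}d\pi_t\le C\Big(1+\int_1^\infty\min(1,\Lambda\sqrt r/x^2)\,dx\Big)^2\le C\Lambda\sqrt r.$$

By Lemma 5 with $j=1$, the expectation of (7) is at most $C\ell(\Lambda\rho)^2\Lambda\sqrt r$. In particular, the number of steps is almost surely finite. $\blacksquare$

## 5 A polynomial bound for the parametric method

### 5.1 Choice of the perturbations

A *scaling* is a map $(s,y)\mapsto(Gs,G^{-\top}y)/\tau$, where $G$ is a linear automorphism of $K$ that preserves each block, and $\tau>0$. Scalings preserve maximal monotonicity, the order, complementarity and ranks. They map perturbed problems to perturbed problems, and pivots to pivots. We shall keep the apex near $\mathbf e=(e,e)$ in the current coordinates. The size of the solutions is controlled by the following certificate.

**Definition 11.** A pair $(v,\nu)\in V\times\mathbb R_+$ is a *certificate* for $\mathcal M$ if $v\succeq1.1\,e$, $\ \|v-e\|^2+\nu\le r$, and

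$$(s-v)\cdot(y-v)+\nu\ge0\qquad\text{for all }(s,y)\in\mathcal M.\tag{8}$$

Condition (8) says that $(v,v)$ lies in an enlargement of $\mathcal M$. The averaging in Lemma 13 is the transportation formula for enlargements [6].

**Lemma 12.** *Suppose that $\mathcal M$ has a certificate and that $\|(l,k)-\mathbf e\|\le1/20$. Then (3) has a solution, and every solution satisfies*

$$\|z\|\le\operatorname{tr}|z|\le24r,\qquad s,y\succeq0.95\,e,\qquad s\cdot y\le27r.$$

*The same holds when $Q$ is replaced by $\chi Q$, for any $\chi\in[0,1]$.*

*Proof.* Condition (8) reads $\|Q(\xi)\|^2\le\|\xi-2v\|^2+4\nu$, so it passes to $\chi Q$. Apply it to $s=l+z_+$ and $y=k+z_-$. We get

$$z_+\cdot(v-k)+z_-\cdot(v-l)\le\nu+(v-l)\cdot(v-k)\le\nu+(\|v-e\|+1/20)^2\le1.2\,r.$$

Since $v-l\succeq e/20$ and $v-k\succeq e/20$, this gives $\operatorname{tr}|z|\le24r$. The other bounds follow from $0.95\,e\preceq l,k\preceq1.05\,e$.

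For $\chi<1$ a solution exists by the contraction principle. Letting $\chi\to1$ and using the bound on $z$, we obtain one for $\chi=1$. $\blacksquare$

Set $\theta=1/(2000r)$ and $\tau=1-\theta/5$. Let $(v,\nu)$ be a certificate, and let $(s',y')$ solve $(\mathrm{CP}_{l,k})$. Define

$$s^+=(1-\theta)v+\theta s',\qquad y^+=(1-\theta)v+\theta y'.$$

Let $w$ and $v^+$ be the scaling point and the scaled point of $(s^+,y^+)$, and put

$$\mathcal S(s,y)=\big(P(w^{-1/2})s,\ P(w^{1/2})y\big)/\tau.\tag{9}$$

**Lemma 13.** *If $\|(l,k)-\mathbf e\|\le10^{-3}$, then $\mathcal S\mathcal M$ has a certificate with first component $v^+/\tau$. Moreover $\|\mathcal S^{\pm1}\|\le2$ and $\|\mathcal S^{-1}\mathbf e-\mathbf e\|\le10^{-2}$.*

*Proof.* a) There is a constant $\nu^+$ such that, identically in $(s,y)$,

$$(s-s^+)\cdot(y-y^+)+\nu^+=(1-\theta)\big[(s-v)\cdot(y-v)+\nu\big]+\theta\,(s-s')\cdot(y-y'),\tag{10}$$

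because both sides have the same quadratic and linear terms. The right-hand side is nonnegative on $\mathcal M$. Evaluating at the element of $\mathcal M$ with $s+y=s^++y^+$ gives $\nu^+\ge0$. Thus $(v^+/\tau,\nu^+/\tau^2)$ satisfies (8) for $\mathcal S\mathcal M$.

b) We have $s^+,y^+\succeq(1.1-0.101\,\theta)e\succeq1.1\,\tau e$, and $1.1\,\tau\ge1$. Lemma 1 gives $v^+/\tau\succeq1.1\,e$.

c) By Lemma 12,

$$(s'-e)\cdot(y'-e)\le10^{-6}+10^{-3}\cdot24r\le r/40.$$

Also $d=(s^+-y^+)/2=\theta(l-k+z)/2$ satisfies $\|d\|\le13\theta r$. Evaluate (10) at $(e,e)$ and use Lemma 1:

$$\|v^+-e\|^2+\nu^+\le(1-\theta)r+\theta r/40+169\,\theta^2r^2\le(1-0.4\,\theta)^2r.$$

The triangle inequality now gives

$$\big(\|v^+-\tau e\|^2+\nu^+\big)^{1/2}\le(1-0.4\,\theta)\sqrt r+0.2\,\theta\sqrt r=\tau\sqrt r.$$

So $(v^+/\tau,\nu^+/\tau^2)$ is a certificate.

d) By Lemma 1, $\|\log w\|\le\|d\|\le0.0065$. This implies $\|\mathcal S^{\pm1}\|\le2$. Finally $\mathcal S^{-1}\mathbf e=\tau(w,w^{-1})$, and $\|\tau w^{\pm1}-e\|\le0.007$. $\blacksquare$

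**Definition 14.** A pair $(s^0,y^0)\in\mathcal M$ with both components in $\operatorname{int}K$ is *well centered* if the eigenvalues of its scaled point lie within a factor $9/5$ of each other.

Every point of the central path is well centered. Given a well centered pair, apply the scaling that maps it to $(v,v)$, where $v$ is its scaled point divided by the number $\tau_0$ for which $\lambda_{\min}(v)=1.1$. Then $(v,0)$ is a certificate.

We can now state the method. A *draw* is a new independent uniform point of the ball of radius $1/3000$ centered at 0 in $V\times V$.

**Initialization.** Set $p=0$ and draw $q$. With the apex fixed at $\mathbf e+q$, follow the solution of $z=\chi Q(\alpha+|z|)-\beta$ from $\chi=0$, where $z=-\beta$, to $\chi=1$.

**Stage.** The current apex is $\mathbf e+p+q$.

1. Compute $v^+$ and $\mathcal S$ from the current solution, as in (9). If there are several solutions, use the one with least $\|z\|$.
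2. Draw $q'$. Move the apex along a segment to $\mathbf e+q'+q$, following the solution.
3. Draw $q''$. Move the apex along a segment to $\mathcal S^{-1}(\mathbf e+q'')+q'$, following the solution.
4. Change coordinates by $\mathcal S$, and replace $(v,p,q)$ by $(v^+/\tau,\ \mathcal Sq',\ q'')$.

Two segments are used so that each carries a random translation which is independent of everything else defining it.

### 5.2 The main result

**Theorem 15.** *Let $\mathcal M$ be maximal monotone, let $(s^0,y^0)\in\mathcal M$ be well centered, and let $\varepsilon>0$. Put $L=\log(2+s^0\cdot y^0/\varepsilon)$. In the original coordinates, the following hold.*

*(i) All pairs $(s,y)$ met after the initialization belong to $\mathcal M\cap(K\times K)$. After a deterministic number of stages, at most $CrL$, they satisfy $s\cdot y\le\varepsilon$.*

*(ii) The expected number of pivots in the initialization and in these stages is at most $Cm^2r^{5/2}L$.*

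*(iii) Suppose that $\mathcal M$ is affine, as it is for (P) and (D). Then the rule of Section 4.2 follows the whole path with an expected number of Newton runs at most $Cm^3r^{7/2}L$. Except at the parameter values of the pivots, the perturbed problem has a unique solution, which is strictly complementary and is locally an analytic function of the apex.*

*(iv) If the method is never stopped, the pairs at the ends of the stages form a bounded sequence. Each limit point $(\bar s,\bar y)$ solves (CP), and every solution $(s^*,y^*)$ of (CP) satisfies*

$$s^*\preceq30r\,\bar s,\qquad y^*\preceq30r\,\bar y.$$

By (iv), the limit points have maximal rank in every block. For second-order cone problems they are therefore of maximal complementarity in the sense of [5], and they display the optimal partition of the unperturbed problem.

*Proof.* a) We show by induction that, at the beginning of each stage, $v$ is the first component of a certificate and $\|p\|\le2/3000$. This is true at the first stage. If it is true at some stage, then $\|p+q\|\le10^{-3}$, and Lemma 13 shows that it is true at the next one.

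By the same lemma, both segments of a stage remain within distance $0.011$ of $\mathbf e$, whatever the values of $q$, $q'$ and $q''$. Hence Lemma 12 applies all along them.

After $j$ stages the inner product $s\cdot y$ has been divided by $\tau_0^2\tau^{2j}$. Since $s^0\cdot y^0\ge r\tau_0^2$, Lemma 12 gives, in the original coordinates,

$$s\cdot y\le27\,(s^0\cdot y^0)\exp(-j/(5000r)).$$

This proves (i).

b) In step 2, the current set $\mathcal M$ and the vectors $p$ and $q'$ are independent of $q$. Indeed, the current coordinates and $p$ were fixed before $q$ was drawn. In step 3, the objects $\mathcal M$, $q$, $\mathcal S$ and $q''$ are independent of $q'$.

Condition on these objects. In either step, the apex then runs along a fixed segment translated by one draw. In the coordinates $(l+k,l-k)$, this draw is uniform in $B_\sigma$ with $\sigma=\sqrt2/3000$. Let $(\alpha_t,\beta_t)$, $0\le t\le1$, be the fixed segment in these coordinates, and set

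$$Q(\xi,t)=Q(\xi+\alpha_t)-\beta_t.$$

Assumption (H1) holds with $\ell=1$, since the segment is short. By a), (H2) holds with $\rho=24r$. If $\mathcal M$ is affine, (H3) holds too. Theorems 6 and 10 bound the conditional expectations by $Cm^2r^{3/2}$ pivots and $Cm^3r^{5/2}$ Newton runs. There are at most $CrL$ segments.

c) For the initialization, take $\ell=27r$ and $Q(\xi,t)=(t/\ell)\,Q(\xi+2e)$. Since $Q(2v)=0$, we have

$$\|Q(\xi+2e)\|\le\|\xi\|+2\sqrt r\le\ell\qquad\text{when }\|\xi\|\le24r+1.$$

So (H1) holds. Lemma 12 gives (H2) with $\rho=24r$, and (H3) holds in the affine case. The expected cost is at most $Cm^2r^{5/2}$ pivots and $Cm^3r^{7/2}$ Newton runs. Together with b) and Proposition 7, this proves (ii) and (iii).

d) For (iv) we argue as Güler and Ye [12] do for interior-point methods. Monotonicity gives

$$s\cdot y^0+y\cdot s^0\le s\cdot y+s^0\cdot y^0,$$

so the pairs are bounded. Their limit points solve (CP), because $\mathcal M$ is closed and the gap tends to zero.

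Let $(s^*,y^*)$ solve (CP). In the current coordinates, monotonicity and Lemma 12 give

$$0.95\operatorname{tr}(s^*+y^*)\le s\cdot y^*+y\cdot s^*\le s\cdot y\le27r.$$

Since $s,y\succeq0.95\,e$, it follows that $s^*\preceq30r\,s$ and $y^*\preceq30r\,y$. These relations are invariant under scalings and pass to the limit. $\blacksquare$

Artificial variables, used in the same way in [14], remove the need for a strictly feasible point.

**Corollary 16.** *Let $\mathcal M$ be maximal monotone, and suppose that (CP) has a solution $(s^*,y^*)$. Suppose that we know some $(\hat s,\hat y)\in\mathcal M$ and a bound $M>0$ on the norms of $s^*,y^*,\hat s,\hat y$. Then the method, applied to a problem over $K\times\mathbb R_+^2$, finds $s,y\in K$ with*

$$s\cdot y\le\varepsilon,\qquad\operatorname{dist}((s,y),\mathcal M)\le\varepsilon/(2M).$$

*The bounds of Theorem 15(ii) and, for affine $\mathcal M$, of Theorem 15(iii) hold with $L=\log(2+rM^2/\varepsilon)$.*

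*Proof.* Put $\omega=8\sqrt r\,M$, $\ d_1=\omega e-\hat s$ and $d_2=\omega e-\hat y$, so that $\|d_i\|\le2\omega\sqrt r$. Let $\mathcal M'$ consist of the pairs $((s,s_1,s_2),(y,y_1,y_2))$ given by

$$s=\tilde s+y_1d_1,\qquad y=\tilde y+y_2d_2,$$

$$s_1=\omega^2+d_1\cdot(\omega e-y),\qquad s_2=\omega^2+d_2\cdot(\hat s-\tilde s),$$

with $(\tilde s,\tilde y)\in\mathcal M$ and $y_1,y_2\in\mathbb R$. This set is obtained from the product of $\mathcal M$ with two lines $\{s_i=\text{const}\}$ by a linear bijection that preserves the duality product. It is therefore maximal monotone, and it is affine if $\mathcal M$ is.

The choice $(\tilde s,\tilde y)=(\hat s,\hat y)$, $y_1=y_2=1$ gives a well centered pair with gap $(r+2)\omega^2$. The choice $(\tilde s,\tilde y)=(s^*,y^*)$, $y_1=y_2=0$ gives a solution with $s_1,s_2\ge\omega^2/2$.

Theorem 15 produces a feasible pair of $\mathcal M'$ with gap at most $\varepsilon$. Monotonicity between this pair and the solution just described gives $y_1+y_2\le2\varepsilon/\omega^2$. Hence

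$$\|(s,y)-(\tilde s,\tilde y)\|\le4\sqrt r\,\varepsilon/\omega=\varepsilon/(2M).\qquad\blacksquare$$

**Remark 17.** The closest earlier result is that of Kelner and Spielman [13], to whom the alternation of random perturbation and rescaling is due. They decide the boundedness of a polyhedron by repeated shadow-vertex walks. Theorem 15 follows one connected path of primal-dual solutions over nonpolyhedral cones, and it also bounds the work on the curved arcs. As in [13], the right-hand side is allowed to move, so nothing is implied about the diameter of a fixed feasible set. Our exponents are larger than those of interior-point methods. Newton runs are counted as exact, and we do not analyze bit complexity. For nonaffine $\mathcal M$, only the number of pivots is bounded.

## References

[1] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230, 1999.

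[2] F. Alizadeh and D. Goldfarb. Second-order cone programming. *Math. Program.* 95, 2003.

[3] E. Bach, A. E. Black, S. Huiberts and S. Kafer. Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613.

[4] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197.

[5] J. F. Bonnans and H. Ramírez C. Perturbation analysis of second-order cone programming problems. *Math. Program.* 104, 2005.

[6] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

[7] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Math. Program.* 153, 2015.

[8] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376.

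[9] G. B. Dantzig. *Linear Programming and Extensions*. Princeton University Press, 1963.

[10] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[11] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[12] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Math. Program.* 60, 1993.

[13] J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *Proc. STOC*, 2006.

[14] M. Kojima, S. Mizuno and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.* 44, 1989.

[15] A. Korányi. Monotone functions on formally real Jordan algebras. *Math. Ann.* 269, 1984.

[16] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[17] A. Mohammad-Nezhad and T. Terlaky. On the sensitivity of the optimal partition for parametric second-order conic optimization. arXiv:1910.03684.

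[18] M. Muramatsu. A pivoting procedure for a class of second-order cone programming. *Optim. Methods Softw.* 21, 2006.

[19] K. G. Murty. Computational complexity of parametric linear programming. *Math. Program.* 19, 1980.

[20] Yu. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.* 22, 1997.

[21] G. Pataki. Cone-LP's and semidefinite programs: geometry and a simplex-type method. *Proc. IPCO*, 1996.

[22] J. Peña and N. Soheili. Solving conic systems via projection and rescaling. *Math. Program.* 166, 2017.

[23] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.* 5, 1980.

[24] M. Shub. Complexity of Bézout's theorem VI: geodesics in the condition (number) metric. *Found. Comput. Math.* 9, 2009.

[25] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
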